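\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\cen}{cen}
\DeclareMathOperator{\diam}{diam}

\title{\bfseries When Replication Is Never Optimal:\\
Exact Design Theory for Bounded Errors Beyond Every Polynomial Degree}
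\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal design theory tells the experimenter to replicate a few doses. This remains so for
higher-order polynomial estimators of any fixed degree, whose optimal designs under i.i.d.\ errors
are those of least squares. We show that it fails when the design is chosen for the best of all
estimators. Let the errors have a known, compactly supported density of bounded variation. If the
difference of two errors has infinite Fisher information, as it does for uniform and truncated normal
errors, then in every smooth linear model and at every sample size no $A$- or $D$-optimal design uses
a movable dose twice. In polynomial regression every interior dose is movable. The condition on the
error law is also necessary. For uniform errors the effect survives as the sample size grows: optimal
design measures have a finite logarithmic potential at each movable support point, and hence no atom
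there. Every optimal design measure for quadratic regression therefore has uncountable support, and
every bound on the number of doses costs efficiency. Finally, we prove that the limiting covariance
$\Gamma$ and the classical information matrix $M$ of any design satisfy
$\tr(\Gamma^{-1}M^{-1})\le\pi^2/3$, and that this constant cannot be lowered by one per cent. As a
result, the worst-case $D$-efficiency of a classical saturated optimal design under uniform errors
lies between $0.607$ and $0.613$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An optimal design for a regression with $p$ coefficients can be chosen with at most $p(p+1)/2$
distinct doses, however large the sample \cite{pukelsheim}. For polynomial regression $p$ doses are
enough \cite{delagarza}, and this de la Garza phenomenon extends to many nonlinear models
\cite{yang,dettemelas}. For the quadratic, even the exact $D$-optimal design uses three doses at every
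sample size \cite{gaffke}. All of these results describe precision through an information matrix that
is additive over the runs. Designs for second-order least squares, which exploit the skewness of the
errors, likewise depend on finitely many moments of the design \cite{gaozhou,bose}.

Zabolotnii \cite{zab} recently asked whether the higher-order shape of the errors should change where
the data are collected. He studies the Polynomial Maximization Method (PMM) of Kunchenko
\cite{kunchenko} at a fixed degree $S$, applied separately to the replicates at each dose and then
pooled. The design can move only if the error shape varies with the dose. Under i.i.d.\ errors it is
the least-squares design for every $S$ \cite[Theorem~2]{zab}, and the replicates that the estimator
needs are available because an optimal design has few support points \cite[Remark~1]{zab}. He also
observes that a fixed degree cannot exploit the hard edges of the uniform law.

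This paper removes the restriction on the estimator. We fix the number $N$ of runs and judge a design
by the exact risk of the best equivariant estimator, which is the minimax risk over all estimators.
For errors with two hard edges the structure of optimal designs is then reversed. They never replicate
an interior dose, even under i.i.d.\ errors, and for uniform errors they do not approach a replicated
design as $N\to\infty$.

The mechanism is simple to describe. If two runs share a dose, the difference of their responses is
pure noise. If the doses are a distance $s$ apart, that difference is shifted by $s$ times the local
slope of the response. It then carries information of order $s^2I$ about the slope, where $I$ is the
Fisher information of the difference of two errors. For uniform errors the difference is triangular
and $I=\infty$. The work lies in proving that everything lost by separating the runs is $O(s^2)$,
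although the likelihood is discontinuous, and that the other runs cannot cancel the gain.

\paragraph{Contributions}
\begin{itemize}
\item We prove an \emph{exact dichotomy} for compactly supported error densities of bounded variation
(Theorem~\ref{thm:exact}). Replication of a movable dose is suboptimal in every smooth model and for
every $N$ if and only if $I=\infty$. The direct part allows the error shape to vary with the dose.
\item For uniform errors we solve the structural question in the limit $N\to\infty$
(Theorem~\ref{thm:diffuse}). An optimal design measure has no atom at a movable dose. In polynomial
regression of degree two or more its support is uncountable, and designs with a bounded number of
doses have asymptotic efficiency below one, whatever estimator is used (Corollary~\ref{cor:poly}).
\item We bound the cost of classical designs from both sides (Theorem~\ref{thm:cost}). The bound
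$\tr(\Gamma^{-1}M^{-1})\le\pi^2/3=3.289\ldots$ holds for every model and design. Stratifying and
pooling gives at most $2$, while spread designs in high dimension reach $3.263\ldots$. In particular,
a replicated Hadamard design has limiting efficiency at most $61.3\%$ relative to the full factorial,
although the two have the same information matrix.
\end{itemize}

\paragraph{Positioning}
The results are consistent with those of \cite{zab}, which let $N\to\infty$ at a fixed degree.
Corollary~\ref{cor:stable} shows that the answer changes when the degree grows at a fixed $N$. The
closest design theory for non-regular errors is that of Lin, Martin and Yang \cite{lmy}, who optimise a
lower bound on the risk. We optimise the risk itself, and to our knowledge the loss of finite support
has not been observed in this setting. As in \cite{zab}, the error law is treated as known.

\section{Background}
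\label{sec:background}

\subsection{The model and the best equivariant estimator}

The design region $\X$ is a compact subset of a Euclidean space. The regressor $f$ is a $C^2$ map from
a neighbourhood of $\X$ to $\R^p$, and $f(\X)$ spans $\R^p$. An exact design is a vector
$\bx=(x_1,\dots,x_N)\in\X^N$ with $N\ge p$, and the responses are
\[
y_i=f(x_i)^\top\theta+\eps_i,\qquad i=1,\dots,N,
\]
with independent errors. The design is \emph{non-singular} if the matrix $F$ with rows $f(x_i)^\top$
has rank $p$. We write $\TV(k)$ for the total variation of a function $k$ on $\R$.

\begin{assumption}[Bounded errors]
\label{ass:errors}
The error at dose $x$ has the known density $k_x(e)=h(x,e)k(e)$. Here $k$ is a compactly supported
probability density with $\TV(k)<\infty$, and $h$ is positive and $C^2$ on a neighbourhood of
$\X\times\R$.
\end{assumption}

The case $h\equiv1$ is that of i.i.d.\ errors. A general $h$ lets the cumulants vary with the dose. A
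known smooth positive scale factor can also be allowed, by dividing $y_i$ and $f(x_i)$ by it. No
symmetry is assumed.

An estimator is \emph{equivariant} if $\hat\theta(y+Fv)=\hat\theta(y)+v$ for all $v\in\R^p$. If
$\tilde\theta$ is one such estimator, all others are $\tilde\theta$ plus a function of its residuals.
The best choice of this function is the conditional mean of $\theta-\tilde\theta$ given the residuals.
It gives Pitman's estimator \cite{pitman}, the posterior mean under Lebesgue measure, whose covariance
matrix we denote by $C(\bx)$. This matrix does not depend on $\theta$, and it is the smallest mean
squared error matrix of an equivariant estimator. For $L\succeq0$, the number $\tr LC(\bx)$ is the
minimax risk over all estimators for the loss $|\hat\theta-\theta|_L^2$, where $|v|_L^2=v^\top Lv$
\cite{girshick,kiefer57}.

The next elementary bound takes the place of the Cram\'er--Rao inequality. Put $V=\sup_x\TV(k_x)$.

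\begin{lemma}[Shift bound]
\label{lem:shift}
Let $\eps$ be a vector of independent variables whose densities have total variation at most $V$. If
$T(\eps+sa)=T(\eps)+s$ for a fixed vector $a$ and all real $s$, then
$\E T^2\ge1/(3V^2\|a\|_1^2)$. Consequently
\begin{equation}
\label{eq:coercive}
C(\bx)^{-1}\preceq3V^2N\,F^\top F .
\end{equation}
\end{lemma}

\begin{proof}
The shift by $sa$ changes the probability of an event by at most $|s|V\|a\|_1/2$. So $T$ has a density
bounded by $B=V\|a\|_1/2$, and $\E T^2\ge1/(12B^2)$. Apply this to
$T=c^\top(\hat\theta-\theta)/c^\top v$ and $a=Fv$. It shows that $C\succ0$, and the choice $c=C^{-1}v$
gives $v^\top C^{-1}v\le3V^2\|Fv\|_1^2\le3V^2N|Fv|^2$.
\end{proof}

\subsection{Design criteria and movable doses}
\label{sec:criteria}

A \emph{criterion} is either $\Psi(C)=\tr LC$ with $L\succ0$, which includes $A$-optimality, or
$\Psi(C)=(\det C)^{1/p}$, which is $D$-optimality. A design is \emph{optimal} if it minimises
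$\Psi(C(\bx))$, and singular designs receive the value $\infty$. The efficiency of a design is the
optimal value divided by its own value.

Optimal designs exist. Near a non-singular design, take for $\tilde\theta$ the exact fit to $p$ fixed
runs with independent regressors. The error of $\tilde\theta$ and the other $N-p$ residuals are
bounded. Their joint density is $L^1$-continuous in the design, and also in the error densities as long
as these are supported in a fixed interval. Hence $C$ is continuous in both. By \eqref{eq:coercive},
$\Psi(C(\bx))\to\infty$ at singular designs.

Each criterion is concave with a positive definite gradient. If $C^*$ minimises $\Psi$ over a set of
matrices and $L=\nabla\Psi(C^*)$, then on that set
\begin{equation}
\label{eq:linearise}
\tr L(C-C^*)\ge\Psi(C)-\Psi(C^*)\ge0 .
\end{equation}
So a property of all optimal designs need only be proved for the criteria $\tr LC$.

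\begin{definition}[Movable dose]
A dose $x\in\X$ is \emph{movable} if there is a $C^2$ curve $\gamma:[-s_0,s_0]\to\X$ with
$\gamma(0)=x$ such that $f(x)$ and $(f\circ\gamma)'(0)$ are linearly independent.
\end{definition}

In polynomial regression of degree at least one on an interval, every interior dose is movable. In
trigonometric regression on the circle every dose is movable. For $f(x)=x$ on a ball centred at the
origin of $\R^p$, $p\ge2$, so is every non-zero dose, including those on the boundary.

\subsection{The bounded-error and non-regular design line}

Lin, Martin and Yang \cite{lmy} define designs for non-regular models by maximising a Hellinger
information, which bounds the local minimax risk from below up to a constant. They leave open whether
an estimator attains the bound and whether $A$- and $D$-optimality have a meaning in such models. The
matrix $C(\bx)$ supplies one for bounded errors. Pronzato and Walter \cite{pronzato} design
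bounded-error experiments for the worst-case volume of the feasible parameter set. A replicate is
useless there because it may return the same value. In our setting replicates are informative: $n$ of
them give a variance of order $n^{-2}$ under uniform errors. Continuous designs also arise in the robust
theory of Huber \cite{huber}, as protection against a wrong mean function. Here the mean function is
correct.

On the estimation side, Poisson limits for regression with discontinuous error densities are well
established \cite{smith,hirano,chernozhukov}, and Proposition~\ref{prop:limit} is a result of that
kind. For uniform errors, Rangan and Goyal \cite{rangan} showed that the risk cannot decrease faster than
$N^{-2}$. Powell and Whitehouse \cite{powell} and Yi and Neykov \cite{yi} studied its dependence on the
dimension. Those bounds do not identify the constant, so they cannot rank designs that share a rate.

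\section{When can a dose be replicated? An exact dichotomy}
\label{sec:exact}

Let $q$ be the density of $\eps-\eps'$, where $\eps$ and $\eps'$ are independent with density $k$. Its
second distributional derivative is a convolution of two finite measures. So $q$ is Lipschitz and
$\TV(q')<\infty$. For an absolutely continuous $W\ge0$ write $I(W)=\int_{W>0}(W')^2/W$.

\begin{theorem}[Replication dichotomy]
\label{thm:exact}
Let $k$ be a compactly supported density of bounded variation.
\begin{enumerate}
\item[(a)] If $I(q)=\infty$, then for every $\X$, $f$ and $h$ as above, every $N$ and every criterion,
an optimal design uses each movable dose at most once.
\item[(b)] If $I(q)<\infty$, then there are a model with i.i.d.\ errors of density $k$, a sample size
and a criterion for which every optimal design replicates a movable dose.
\end{enumerate}
\end{theorem}

\begin{example}[Hard and soft edges]
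Suppose that $k$ is supported on $[0,1]$ with $k(0+)k(1-)>0$. This covers uniform errors and every
truncation of a smooth positive density. Then $q(1-s)\sim k(0+)k(1-)s$ as $s\downarrow0$. A finite
$I(q)$ would force $q(1-s)=o(s)$, by the Cauchy--Schwarz inequality for $(\sqrt q)'$. So part (a)
applies. For $\mathrm{Beta}(a,a)$ errors with $a\ge1$, the integrand of $I(q)$ has order $s^{2a-3}$ at
the ends. Within this family part (a) applies exactly at $a=1$.
\end{example}

The proof rests on a second-order bound for the effect of moving one run. We state it in a form that
also serves Section~\ref{sec:limit}. Let $\mu(\omega,v)$ be a probability density on $\R^m\times\R^p$,
$m\ge0$. Assume that it is supported in $|v|\le D$ and that its distributional gradient in $v$ has
finite mass $\|\nabla_v\mu\|$. One should think of $\omega$ as the residuals of the other runs and of
$v$ as the error that they leave. Let $u_s\ne0$, $|s|\le s_0$, be a $C^2$ curve in $\R^p$. Let
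$k_s(e)=h(s,e)k(e)$ be as in Assumption~\ref{ass:errors}, except that it need not integrate to one.
For a polynomial $\psi$ define
\begin{align*}
Z_s^\psi(\omega,y)&=\int\psi(v)\,k_s(y-u_s^\top v)\,\mu(\omega,v)\,dv,\\
r(s)&=\inf_t\iiint|v-t(\omega,y)|_L^2\,k_s(y-u_s^\top v)\,\mu(\omega,v)\,dv\,d\omega\,dy .
\end{align*}
We omit the superscript when $\psi=1$ and the subscript of $Z$ when $s=0$. The infimum is attained at
$t_s=Z_s^v/Z_s$, with $0/0=0$. A dot denotes the derivative at $s=0$, and we put $\beta=\dot u^\top v$.

\begin{lemma}[Moving one run]
\label{lem:move}
\leavevmode
\begin{enumerate}
\item[(a)] The map $s\mapsto Z_s^\psi$ is differentiable at $0$ in $L^1$, and
$\dot Z^\psi=-\partial_yZ^{\psi\beta}+E^\psi$. Here $|E^\psi|$ is at most a constant times $Z$, and
$E^\psi=0$ if $h\equiv1$. The function $r$ is differentiable at $0$.
\item[(b)] There is $A<\infty$ such that $r(s)+r(-s)-2r(0)\le As^2$ for $|s|\le s_0$, and
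\begin{equation}
\label{eq:curvature}
\limsup_{s\to0}\frac{r(s)+r(-s)-2r(0)}{s^2}\le A-2J,\qquad
J=\int_{Z>0}\frac{|\dot Z^v-t_0\dot Z|_L^2}{Z}\in[0,\infty].
\end{equation}
If $h\equiv1$, one can take $A=c\,\TV(k)(1+D)^4(1+\|\nabla_v\mu\|)$, where $c$ depends only on $L$ and
on the curve $u_s$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:move}. The constant $A$ bounds the loss from the move, and $J$
measures the gain. To connect $J$ with $I(q)$ we need one more fact.

\begin{lemma}[Comparison of Fisher informations]
\label{lem:compare}
Let $W$ be absolutely continuous with $c^{-1}q\le W\le cq$ for some $c\ge1$. If $I(W)<\infty$, then
$I(q)<\infty$.
\end{lemma}

\begin{proof}
For $\eta>0$ put $I_\eta=\int(q')^2/(q+\eta)<\infty$ and $\ell=\log\{(q+\eta)/(W+\eta)\}$. The function
$\ell$ has compact support and $|\ell|\le\log c$. Integration by parts and the Cauchy--Schwarz
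inequality give
\[
I_\eta=\int q'\ell'+\int\frac{q'W'}{W+\eta}\le\TV(q')\log c+\{c\,I_\eta\,I(W)\}^{1/2}.
\]
So $I_\eta$ stays bounded as $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Part (b) is proved in Appendix~\ref{app:converse}. For (a), suppose that an optimal design has
$x_1=x_2=x$ with $x$ movable along $\gamma$. By \eqref{eq:linearise} we may take the criterion to be
$\tr LC$. We show that $I(q)<\infty$.

\emph{Step 1 (optimality makes the gain finite).} Runs $2,\dots,N$ form a non-singular design. Let
$\tilde\theta$ be their least-squares estimate, let $\omega\in\R^{N-1-p}$ be linear coordinates of
their residual vector, and put $v=\theta-\tilde\theta$. The pair $(\omega,v)$ is an invertible linear
image of $(\eps_2,\dots,\eps_N)$, so its density $\mu$ has compact support and bounded variation.

Move run $1$ to $\gamma(s)$. Put $u_s=f(\gamma(s))$, shrinking $s_0$ so that $u_s\ne0$, and put
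$y=y_1-u_s^\top\tilde\theta=u_s^\top v+\eps_1$. The equivariant estimators are exactly those of the form
$\tilde\theta+t(\omega,y)$. Hence $r(s)$ is the criterion value of the new design, and $r(s)\ge r(0)$.
Lemma~\ref{lem:move}(b) gives $J<\infty$.

\emph{Step 2 (two square-integrable combinations).} Write $\partial=\partial_y$ and
$\hat\beta=Z^\beta/Z$, which is bounded. By Lemma~\ref{lem:move}(a), the scalar
$\dot u^\top(\dot Z^v-t_0\dot Z)$ equals $-B_2+O(Z)$, where
\[
B_2=\partial Z^{\beta^2}-\hat\beta\,\partial Z^\beta .
\]
Since $L\succ0$, it follows that $\int_{Z>0}B_2^2/Z<\infty$.

Because $x$ is movable, there is $v_0$ with $u_0^\top v_0=0$ and $\dot u^\top v_0=1$. Repeat the
argument with the equivariant estimator $\tilde\theta-v_0$. At $s=0$ this leaves $(\omega,y)$ unchanged
and replaces $\beta$ by $\beta+1$. In particular $Z=Z^{\beta+1}-Z^\beta$ has an integrable
$y$-derivative. The function $B_2$ is replaced by $B_2+B_1$, where
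\[
B_1=\partial Z^\beta-\hat\beta\,\partial Z .
\]
Hence $\int_{Z>0}B_1^2/Z<\infty$ as well.

\emph{Step 3 (the posterior variance of the slope).} Put
$U=Z^{\beta^2}-\hat\beta^2Z=Z\Var(\beta\mid\omega,y)$. This is the minimum of
$Z^{\beta^2}-2bZ^\beta+b^2Z$ over $b$ in a fixed bounded interval, so it is a Lipschitz function of
$(Z,Z^\beta,Z^{\beta^2})$. It is therefore absolutely continuous in $y$ for almost every $\omega$, and
$\partial U\in L^1$. On $\{Z>0\}$ we have $\partial U=B_2-\hat\beta B_1$. On $\{Z=0\}$ we have $U=0$, so
$\partial U=0$ almost everywhere there. Thus $\int_{Z>0}(\partial U)^2/Z<\infty$.

\emph{Step 4 (projection on the difference).} At $s=0$ we have $\eps_1-\eps_2=y_1-y_2=y-e_2(\omega)$,
where $e_2(\omega)$ is the residual of run $2$. Define
\[
q_x(z)=\int Z(\omega,z+e_2(\omega))\,d\omega,\qquad W(z)=\int U(\omega,z+e_2(\omega))\,d\omega .
\]
Then $q_x$ is the density of $\eps_1-\eps_2$. It lies between two positive multiples of $q$, because
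$h(x,\cdot)$ is bounded above and below on the support of $k$. The function $W$ is absolutely
continuous, and by the Cauchy--Schwarz inequality in $\omega$,
\begin{equation}
\label{eq:W}
\int_{q_x>0}\frac{(W')^2}{q_x}\le\int_{Z>0}\frac{(\partial U)^2}{Z}<\infty .
\end{equation}
Moreover $W(z)=q_x(z)\,\E(T^2\mid\eps_1-\eps_2=z)$, where
$T=\hat\beta-\beta=\dot u^\top(\hat\theta-\theta)$ is bounded.

Adding $sFv_0$ to the errors adds $s$ to $T$ and leaves $\eps_1$ and $\eps_2$ unchanged.
Lemma~\ref{lem:shift}, applied to $(\eps_3,\dots,\eps_N)$, therefore bounds $\E(T^2\mid\eps_1,\eps_2)$
below by a positive constant. So $W$ lies between two positive multiples of $q$. Now \eqref{eq:W} gives
$I(W)<\infty$, and Lemma~\ref{lem:compare} gives $I(q)<\infty$.
\end{proof}

At a given $N$ the conclusion needs neither an exactly hard edge nor the exact Pitman estimator. Let
$C_S(\bx)$ be the covariance matrix of the best equivariant estimator that is a polynomial of degree at
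most $S$ in the responses. These are the polynomial Pitman estimators of Kagan; see \cite{kagan}.

\begin{corollary}[Nearly hard edges and high degrees]
\label{cor:stable}
Consider polynomial regression of degree at least one on $[0,1]$. Fix $N$, a criterion and $\delta>0$.
No dose in $[\delta,1-\delta]$ is replicated
\begin{enumerate}
\item[(i)] by an optimal design for i.i.d.\ $\mathrm{Beta}(a,a)$ errors, if $a\ge1$ is close enough to $1$;
\item[(ii)] by a design minimising $\Psi(C_S)$ for uniform errors, if $S$ is large enough.
\end{enumerate}
\end{corollary}

\begin{proof}
Otherwise a sequence of such designs, with $a\to1$ or $S\to\infty$, converges to a design that
replicates a dose in $[\delta,1-\delta]$. It suffices to show that this limit is optimal for uniform
errors, against Theorem~\ref{thm:exact}(a). In (i) this follows from \eqref{eq:coercive} and the joint
continuity noted in \S\ref{sec:criteria}. In (ii) the residuals are bounded, so polynomials in them are
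dense in $L^2$ and $C_S(\bx)\downarrow C(\bx)$. If $\bx_S$ minimises $\Psi(C_S)$ and $\bx^*$ is optimal,
then $\Psi(C(\bx_S))\le\Psi(C_S(\bx_S))\le\Psi(C_S(\bx^*))\to\Psi(C(\bx^*))$.
\end{proof}

\section{Optimal design measures for uniform errors}
\label{sec:limit}

Theorem~\ref{thm:exact} would still allow the runs to gather in a few clusters that shrink as $N$ grows.
We now exclude this. From here on the errors are i.i.d.\ uniform on $[-\frac12,\frac12]$.

For a finite measure $\xi$ on $\X$ put $M(\xi)=\int ff^\top d\xi$, and call $\xi$ non-singular if
$M(\xi)$ is. Let $\Pi$ be a Poisson process on $\X\times\R$ with intensity $\xi(dx)\,dt$. Its points
define the hyperplanes $\{v:f(x)^\top v=t\}$, which form a stationary tessellation of $\R^p$. Let $K$ be
the cell that contains the origin. For a convex body, $\cen$ and $\Sigma$ denote the mean and the
covariance matrix of the uniform law on it. Define
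\[
\Gamma(\xi)=\E\,\Sigma(K).
\]
A \emph{design measure} is a probability measure on $\X$. It is optimal if it minimises
$\Psi(\Gamma(\xi))$, with the value $\infty$ at singular measures.

\begin{proposition}[The limit problem]
\label{prop:limit}
For non-singular $\xi$ the diameter of $K$ has all moments. If the empirical measures of exact designs
$\bx_N$ converge weakly to a non-singular $\xi$, then $N^2C(\bx_N)\to\Gamma(\xi)$. If they converge to
a singular measure, then $N^2\Psi(C(\bx_N))\to\infty$. The map $\xi\mapsto\Psi(\Gamma(\xi))\in(0,\infty]$
is continuous. Consequently optimal design measures exist, and every weak limit of optimal exact
designs is one.
\end{proposition}

The proof is in Appendix~\ref{app:limit}.

\begin{theorem}[Optimal design measures are diffuse]
\label{thm:diffuse}
Let $\xi$ be an optimal design measure for any criterion, and let $x$ be a movable point of its support.
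Then
\[
\int\log^+\frac1{|z-x|}\,\xi(dz)<\infty .
\]
In particular, $\xi$ has no atom at a movable dose.
\end{theorem}

\begin{corollary}[Failure of finite support]
\label{cor:poly}
In polynomial regression of degree at least two on an interval, every optimal design measure has
uncountable support. For each $m$ there is $\eta_m>0$ such that, for all large $N$, every $N$-run design
with at most $m$ distinct doses has efficiency at most $1-\eta_m$.
\end{corollary}

\begin{proof}
A measure on the two endpoints is singular. So an optimal measure charges the interior, where it has no
atoms. The probability measures with at most $m$ support points form a compact set that contains no
optimal measure. Proposition~\ref{prop:limit} now gives the second claim.
\end{proof}

We use two standard facts about $\Pi$ \cite{schneider}. The first is Mecke's formula,
\[
\E\sum_{(x,t)\in\Pi}G\big(x,t,\Pi\setminus\{(x,t)\}\big)=\iint\E\,G(x,t,\Pi)\,dt\,\xi(dx).
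\]
The second says that the origin is uniformly placed in its cell:
\begin{equation}
\label{eq:uniform}
\E\,G(K)=\E\,\frac1{|K|}\int_KG(K-z)\,dz .
\end{equation}
To see this, note that stationarity gives
$\E[\one\{z\in K\}G(K-z)/|K|]=\E[\one\{-z\in K\}G(K)/|K|]$, and integrate over $z$.

Write $K^\pm=K^\pm(u,t)=K\cap\{\pm(u^\top v-t)>0\}$ and $P^\pm=|K^\pm|/|K|$. Define
\[
\Delta(K,u)=\int_\R P^+P^-\,|\cen K^+-\cen K^-|_L^2\,dt,\qquad d_\xi(x)=\E\,\Delta(K,f(x)).
\]
The next lemma shows that $d_\xi$ plays the part of the sensitivity function of Kiefer and Wolfowitz
\cite{kw}.

\begin{lemma}[A necessary condition for optimality]
\label{lem:sens}
Every non-singular design measure satisfies $\int d_\xi\,d\xi=2\tr L\Gamma(\xi)$. If $\xi$ minimises
$\tr L\Gamma$, then $d_\xi$ attains its maximum over $\X$ at every support point of $\xi$.
\end{lemma}

\begin{proof}
Let $\zeta$ be a probability measure, and add to $\Pi$ an independent process of intensity
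$\eta\,\zeta(dx)\,dt$. Given $K$, the number of new hyperplanes that meet it is Poisson with mean
$O(\eta\diam K)$. Double hits therefore contribute $O(\eta^2)$ to $\Gamma$. By \eqref{eq:uniform}, a
single hit may be taken to leave $K^\pm$ with probability $P^\pm$. By the law of total variance it then
lowers $\tr L\Sigma$ on average by the integrand of $\Delta$. Hence
\[
\tr L\Gamma(\xi+\eta\zeta)=\tr L\Gamma(\xi)-\eta\int d_\xi\,d\zeta+O(\eta^2),\qquad\eta\downarrow0 .
\]
Scaling gives $\Gamma(a\xi)=a^{-2}\Gamma(\xi)$, so the choice $\zeta=\xi$ proves the identity. If $\xi$
is optimal, comparison with $(\xi+\eta\delta_x)/(1+\eta)$ gives $d_\xi(x)\le2\tr L\Gamma(\xi)$ for all
$x$. The function $d_\xi$ is continuous by dominated convergence, so equality holds on the support.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diffuse}]
By \eqref{eq:linearise} we may assume that $\xi$ minimises $\tr L\Gamma$. Let $x$ be movable along
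$\gamma$, and put $u_s=f(\gamma(s))$, $u=u_0$ and $\beta=\dot u^\top v$. Shrink $s_0$ so that $u_s\neq0$.

\emph{Step 1 (a cut is a run with a wide uniform error).} Fix $K$ and put $D=\diam K$. Apply
Lemma~\ref{lem:move} with no $\omega$, with $\mu=\mu_K$ the uniform density on $K$, and with $h\equiv1$
and $k=\one_{[0,\Lambda]}$, where $\Lambda>2D\max_s|u_s|$. For $|t|<\Lambda/2$, the observation $y=t$
restricts $v$ to $K^-(u_s,t)$, and $y=t+\Lambda$ restricts it to $K^+(u_s,t)$. Other values of $y$ do
not occur. Hence
\[
r(s)=\Lambda\tr L\Sigma(K)-\Delta(K,u_s).
\]
Since $\TV(k)=2$, the constant $A(K)=2c(1+D)^4(1+\|\nabla\mu_K\|)$ does not depend on $\Lambda$. Let
$\nu$ be the density of $u^\top v$ under $\mu_K$, and let $\E_K$ denote expectation under $\mu_K$.
Keeping only the values $y=t+\Lambda$ in \eqref{eq:curvature} gives
\[
J\ge J^+(K):=\int_{P^+>0}\frac{|b(t)|_L^2}{P^+(u,t)}\,dt,\qquad
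b(t)=\nu(t)\,\E_K\big[(v-\cen K^+)\,\beta\;\big|\;u^\top v=t\big].
\]

\emph{Step 2 (the expected gain is finite).} Let $\ell_j(z)$ be the length of the chord of $K$ through
$z$ parallel to the $j$-th axis. Then $\|\partial_j\mu_K\|=|K|^{-1}\int_K2/\ell_j(z)\,dz$. Jensen's
inequality and \eqref{eq:uniform} give
$\E\|\partial_j\mu_K\|^{3/2}\le\E\{2/\ell_j(0)\}^{3/2}$. This is finite, because $\ell_j(0)$ is the sum
of two independent exponential variables. H\"older's inequality now gives $\E A(K)<\infty$.

By Lemma~\ref{lem:sens},
\[
\E\{r(s)+r(-s)-2r(0)\}=2d_\xi(x)-d_\xi(\gamma(s))-d_\xi(\gamma(-s))\ge0 .
\]
Divide by $s^2$ and apply Fatou's lemma, using the integrable upper bound $A(K)$. This yields
$0\le\E\{A(K)-2J^+(K)\}$, so $\E J^+(K)<\infty$.

\emph{Step 3 (a nearby dose contributes a logarithm).} Let $B$ be the unit ball. Fix a convex body
$K\supset B$ and a level $0<\tau<|u|/2$, and put $K_z=K\cap\{f(z)^\top v\le\tau\}$. Consider $z\in\X$
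and $t$ with
\begin{equation}
\label{eq:range}
|z-x|/\delta<\tau-t<\delta .
\end{equation}
On $K$ we have $|(f(z)-u)^\top v|\le c_1\delta(\tau-t)$, with $c_1$ depending only on $K$ and $f$. For
small $\delta$, the bodies $K_z$ and $K$ thus have the same section at the level $u^\top v=t$. Also, the
cap $K_z^+(u,t)$ lies between the two slabs $K\cap\{t<u^\top v\le\tau\mp c_1\delta(\tau-t)\}$.

The section $Q=K\cap\{u^\top v=\tau\}$ meets the interior of $K$, so nearby sections converge to it.
Hence, as $\delta\to0$ and uniformly in the range \eqref{eq:range}, the quantities of Step~1 for the
body $K_z$ satisfy
\[
\nu(t)\to\nu_0,\qquad\frac{P^+}{\tau-t}\to\nu_0,\qquad\cen K_z^+\to\cen Q,\qquad
b(t)\to\nu_0\Sigma(Q)\dot u
\]
for some $\nu_0>0$. The kernel of $\Sigma(Q)$ is spanned by $u$, so $\Sigma(Q)\dot u\ne0$. The integrand
of $J^+(K_z)$ is therefore at least $c_2/(\tau-t)$ in the range \eqref{eq:range}, for some
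$c_2,\delta>0$ that depend on $(K,\tau)$. Integration gives
\begin{equation}
\label{eq:log}
J^+(K_z)\ge c_2\log\frac{\delta^2}{|z-x|},\qquad|z-x|<\delta^2,
\end{equation}
with the value $\infty$ at $z=x$.

\emph{Step 4 (summing over the design).} Choose a neighbourhood $O$ of $x$ on which $|f|>|u|/2$. A point
$(z,\tau)\in O\times(0,|u|/2)$ defines a hyperplane that meets $B$. At most one point of $\Pi$ can be the
only one whose hyperplane meets $B$. So Mecke's formula gives
\[
\E J^+(K)\ge\int_Oj(z)\,\xi(dz),\qquad
j(z)=\int_0^{|u|/2}\E\big[\one\{B\subset K\}\,J^+(K_z)\big]\,d\tau .
\]
The event $B\subset K$ has positive probability. By \eqref{eq:log} and Fatou's lemma, $j(x)=\infty$ and
$\liminf_{z\to x}j(z)/\log(1/|z-x|)>0$. Together with Step~2 this proves the theorem.
\end{proof}

\section{How much does replication cost?}
\label{sec:cost}

We compare designs through the number $\tr(\Gamma^{-1}M^{-1})$, which does not depend on the
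parametrisation. For any limiting covariance $\Gamma$, the inequality of the arithmetic and geometric
means gives
\begin{equation}
\label{eq:amgm}
(\det\Gamma)^{1/p}\ge\frac{p}{\tr(\Gamma^{-1}M^{-1})}\,(\det M)^{-1/p}.
\end{equation}
By a \emph{stratify-and-pool} procedure we mean the following. The design has finitely many doses $x_j$
with limiting weights $w_j>0$. Each stratum is summarised by an arbitrary equivariant location
estimator, for instance a PMM estimator whose degree grows with $N$. The summaries are then pooled
linearly and equivariantly, with non-random coefficients.

With $\varphi$ and $\Phi$ the standard normal density and distribution function, put
\[
\kappa=\int_\R\frac{\varphi^2}{\Phi(1-\Phi)}=1.806\ldots,\qquad\kappa^2=3.263\ldots .
\]

\begin{theorem}[Three constants]
\label{thm:cost}
Let the errors be uniform on $[-\frac12,\frac12]$.
\begin{enumerate}
\item[(a)] In every model, every non-singular design measure satisfies
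$\tr\{\Gamma(\xi)^{-1}M(\xi)^{-1}\}\le\pi^2/3$.
\item[(b)] The smallest limit of $N^2$ times the mean squared error matrix of a stratify-and-pool
procedure is $\Gamma_{\rm sp}=\{2\sum_jw_j^2f(x_j)f(x_j)^\top\}^{-1}$, and
$\tr(\Gamma_{\rm sp}^{-1}M^{-1})\le2$. With exactly $p$ doses, equality holds and
$\Gamma=\Gamma_{\rm sp}$.
\item[(c)] Let $f(x)=x$, and let $\xi_p$ be uniform either on $\{-1,1\}^p$ or on the sphere of radius
$\sqrt p$. Then $M(\xi_p)$ is the identity, $\Gamma(\xi_p)$ is a multiple of it, and
$\liminf_{p\to\infty}\tr\Gamma(\xi_p)^{-1}\ge\kappa^2$.
\end{enumerate}
\end{theorem}

\begin{corollary}[The price of classical designs]
\label{cor:price}
A classical $D$-optimal design with $p$ support points has $D$-efficiency at least
$6/\pi^2=0.6079\ldots$ under uniform errors. For $f(x)=x$ on the cube or on the ball, as $p\to\infty$,
every $p$-point design and every stratify-and-pool procedure has $D$-efficiency at most
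$2/\kappa^2+o(1)=0.6129\ldots+o(1)$. In the same models $\xi_p$ has $D$-efficiency at least
$3\kappa^2/\pi^2-o(1)=0.991\ldots-o(1)$.
\end{corollary}

\begin{proof}
The classical design has equal weights, so $\Gamma=(p/2)M^{-1}$ by (b). It maximises $\det M$, so (a) and
\eqref{eq:amgm} give the first claim. On $[-1,1]^p$ and on the ball of radius $\sqrt p$, every design has
$\tr M\le p$ and hence $\det M\le1$. By \eqref{eq:amgm} the criterion is then at least $p/2$ in case (b)
and at least $3p/\pi^2$ in general. By (c) it is at most $(1+o(1))p/\kappa^2$ at $\xi_p$.
\end{proof}

Parts (a) and (c) both follow from one identity, which is equivariance in differentiated form.

\begin{lemma}[Balance identity]
\label{lem:balance}
Let $G$ be a measurable translation-invariant function of a convex body with $0\le G\le1+\diam$. With
$K^\pm=K^\pm(f(x),0)$,
\[
\E\,G(K)\cdot I_p=\int_{f\neq0}\E\big[G(K^+)\cen K^+-G(K^-)\cen K^-\big]f(x)^\top\xi(dx).
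\]
\end{lemma}

\begin{proof}
Let $K(z)$ be the cell containing $z$. The field $Y(z)=G(K(z))\{\cen K(z)-z\}$ is stationary and
integrable, so $\E\{Y(e)-Y(0)\}=0$ for every $e\in\R^p$. On the segment $z=se$, $0\le s\le1$, the field
is piecewise linear in $s$ with slope $-G(K(se))e$. This part contributes $-\E\,G(K)\,e$.

The field jumps where the segment crosses a hyperplane, and almost surely no two crossings coincide.
The hyperplane $(x,t)$ is crossed at $se$ when $t=sf(x)^\top e$. It splits a cell of the remaining
process in two, and the segment passes from the negative to the positive part when $f(x)^\top e>0$. Use
Mecke's formula, the substitution $dt=|f(x)^\top e|\,ds$ and stationarity. The expected sum of the jumps
is then the right side of the identity applied to $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
(a) Put $a(x)=\E(\cen K^+-\cen K^-)$, and $a(x)=0$ if $f(x)=0$. Lemma~\ref{lem:balance} with $G=1$ gives
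$\int af^\top d\xi=I_p$. Expanding $\int(a-M^{-1}f)(a-M^{-1}f)^\top d\xi\succeq0$, we obtain
\begin{equation}
\label{eq:gm}
\int aa^\top d\xi\succeq M^{-1}.
\end{equation}
Let $u=f(x)\ne0$, and let $H$ be the distribution function of $u^\top v$ for $v$ uniform on $K$. By
\eqref{eq:uniform} the level of the cut may be drawn from $H$. Fubini's theorem then gives
\[
a(x)=\E\int\E_K\Big[v\Big(\frac{\one\{u^\top v>t\}}{1-H(t)}-\frac{\one\{u^\top v<t\}}{H(t)}\Big)\Big]dH(t)
=\E\,\E_K\Big[v\log\frac{H(u^\top v)}{1-H(u^\top v)}\Big].
\]
Given $K$, the logarithm has the standard logistic law, with mean $0$ and variance $\pi^2/3$. So $v$ may
be replaced by $v-\cen K$, and the Cauchy--Schwarz inequality gives
$(c^\top a)^2\le(\pi^2/3)\,c^\top\Gamma c$ for all $c$. Equivalently, $a^\top\Gamma^{-1}a\le\pi^2/3$. Now
\eqref{eq:gm} yields $\tr(\Gamma^{-1}M^{-1})\le\int a^\top\Gamma^{-1}a\,d\xi\le\pi^2/3$.

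(b) In a stratum of size $n$, Pitman's estimator is the midrange, with variance $1/\{2(n+1)(n+2)\}$. No
equivariant estimator has a smaller variance, so the Gauss--Markov theorem gives $\Gamma_{\rm sp}$. The
leverages $w_jf(x_j)^\top M^{-1}f(x_j)$ are at most one, whence
$\tr(\Gamma_{\rm sp}^{-1}M^{-1})\le2\sum_jw_j=2$. With $p$ doses every leverage is one. The stratum
means are then free parameters, and Pitman's estimator interpolates the midranges.

Part (c) is proved in Appendix~\ref{app:highdim}.
\end{proof}

\begin{remark}[Where the constants come from]
The Cauchy--Schwarz step in (a) is a vector form of a known extremal property: the logistic law
maximises the cumulative paired entropy at a given variance \cite{klein}. The number $\kappa$ is the value
of the same functional at the normal law. It is also the constant suggested by the fixed-point equations
of high-dimensional regression \cite{bean,barbier}, in which $p$ and $N$ grow together. Here
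$N\to\infty$ first, and the proof does not use those equations.
\end{remark}

\section{Discussion and limitations}
\label{sec:discussion}

\paragraph{The information matrix is not a sufficient description}
Under uniform errors, two designs with the same $M$ can differ in risk by a factor above $1.6$. For
polynomial regression no finite list of design moments determines the risk. If one did, Carath\'eodory's
theorem would give an optimal measure with finite support, against Corollary~\ref{cor:poly}.

\paragraph{What is proved and what is not}
Theorem~\ref{thm:exact} is exact at every $N$ and covers all laws in Assumption~\ref{ass:errors}. Its
part (b) exhibits one model for each law. It does not say that replication is optimal in every model when
$I(q)<\infty$, and Corollary~\ref{cor:stable}(i) shows that this would be false.
Theorems~\ref{thm:diffuse} and~\ref{thm:cost} are proved for uniform errors only. We have not computed
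the optimal measure for the quadratic, and we do not know whether its interior part has a density. The
$D$-efficiency of the three-point design is shown to lie in $[6/\pi^2,1)$, and it may be close to one. A
large loss is proved only in high dimension, where it is a loss from using too few doses or from pooling
linearly.

\paragraph{Scope of the assumptions}
The error law, including its support, is known, and the design is not sequential. The weight matrix $L$
must be positive definite: for estimating the mean at a single dose, the argument gives nothing. The
varying Beta field in the numerical study of \cite{zab} changes its edge exponent with the dose and is
outside Assumption~\ref{ass:errors}. Its constant uniform member is covered.

\section{Conclusion}

The shape of the errors changes where the data should be collected, even when that shape is the same at
every dose. For bounded errors, the Fisher information of the difference of two errors decides whether
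replicating a movable dose can ever be optimal. For uniform errors it cannot, optimal design measures are
diffuse on the movable doses, and classical saturated designs can lose about $39\%$ of their efficiency
but no more. A natural next problem is the family $\mathrm{Beta}(a,a)$ with $1<a<2$. It lies between the
uniform law and the regular laws, and it is not known how many doses its optimal design measures need.

\appendix

\section{Proof of Lemma~\ref{lem:move}}
\label{app:move}

\emph{Step 1 (two derivatives in $L^1$).} Suppose first that $k$ and $\mu$ are smooth. The second
$s$-derivative of $k_s(y-u_s^\top v)$ is $h\,k''\,(v^\top\partial_su_s)^2$ plus terms in $k'$ and $k$
with coefficients of order $(1+|v|)^2$. With $n=u_s/|u_s|^2$ we have
\[
k''(y-u_s^\top v)=-n^\top\nabla_v\{k'(y-u_s^\top v)\}.
\]
Integration by parts in $v$ therefore moves one derivative from $k$ to the other factors, which include
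$\mu$. Taking absolute values and integrating over $y$ first gives
\begin{equation}
\label{eq:second}
\|\partial_s^2Z_s^\psi\|_1\le B_\psi:=c\,\{\|k\|_1+\TV(k)\}(1+D)^{2+\deg\psi}(1+\|\nabla_v\mu\|).
\end{equation}
If $h\equiv1$, the term $\|k\|_1$ is absent and $c$ depends only on $\psi$ and the curve.

By \eqref{eq:second}, the second difference $Z_s^\psi+Z_{-s}^\psi-2Z^\psi$ has norm at most $B_\psi s^2$.
Also, the quotients $(Z_s^\psi-Z^\psi)/s$ at two values $s,s'$ differ in norm by at most
$B_\psi(|s|+|s'|)/2$. Mollification does not increase $\TV(k)$ or $\|\nabla_v\mu\|$, enlarges the supports
arbitrarily little, and approximates each $Z_s^\psi$ in $L^1$. So both bounds hold without smoothness,
and the second shows that $\dot Z^\psi$ exists in $L^1$.

For a test function $\chi$,
\[
\int\chi Z_s^\psi=\iiint\chi(\omega,u_s^\top v+e)\,\psi(v)\,h(s,e)k(e)\,\mu(\omega,v)\,de\,dv\,d\omega .
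\]
Differentiation at $s=0$ gives the formula for $\dot Z^\psi$. The term $E^\psi$ comes from
$\partial_sh$, which is at most a constant times $h$ on the support of $k$.

\emph{Step 2 (differentiability of $r$).} Let
\[
R(s,t)=\int\big(Z_s^{|v|_L^2}-2t^\top LZ_s^v+|t|_L^2Z_s\big)
\]
be the quantity minimised in $r(s)$, and put $b=\dot Z^v-t_0\dot Z$. Since $Z^v=t_0Z$, we have
$(Z_s^v-t_0Z_s)/s\to b$ in $L^1$. On $\{Z=0\}$ we have $\dot Z=0$, because $Z_s\ge0$ for both signs of
$s$. There $\dot Z^v=0$ too, because $|Z_s^v|\le DZ_s$. Hence $b=0$ on $\{Z=0\}$. On $\{Z>0\}$ the
bounded functions $t_s$ converge to $t_0$ locally in measure. Therefore
\[
R(s,t_0)-r(s)=\int(t_s-t_0)^\top L(Z_s^v-t_0Z_s)=o(s).
\]
The function $R(s,t_0)$ is differentiable at $0$ by Step~1, so $r$ is as well.

\emph{Step 3 (loss and gain).} Since $|t_0|\le D$, Step~1 gives
$R(s,t_0)+R(-s,t_0)\le2r(0)+As^2$, with $A$ of the stated form when $h\equiv1$. This proves the first
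claim of (b). For a bounded function $a(\omega,y)$ with values in $\R^p$,
\[
r(s)\le R(s,t_0+sa)=R(s,t_0)-2s^2\int a^\top Lb+s^2\int|a|_L^2Z+o(s^2).
\]
Add the same inequality for $-s$, and choose $a=(b/Z)\one\{Z>0,\ |b|\le nZ\}$. Letting first $s\to0$ and
then $n\to\infty$ gives \eqref{eq:curvature}. \qed

\section{Proof of Theorem~\ref{thm:exact}(b)}
\label{app:converse}

Take $p=2$, $N=3$ and $\X=[-\delta,\delta]\cup\{1\}$ with $\delta\le\frac12$. Let $f(x)=(1-x^2,x)^\top$
near the interval and $f=(0,1)^\top$ near $1$. The criterion is $C_{11}+\lambda C_{22}$. The dose $0$ is
movable. We show that for suitable $\lambda$ and $\delta$ the only optimal design, up to order, is
$(0,0,1)$.

Put $\sigma_0^2=\Var\eps$. Let $R(b_1,b_2)$ be Pitman's risk for a scalar $\theta_1$ observed through
$b_i\theta_1+\eps_i$, $i=1,2$, and put $R_0=R(1,1)\in(0,\sigma_0^2/2]$. The design $(0,0,1)$ has the
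value $R_0+\lambda\sigma_0^2$. Consider a design $(x_1,x_2,1)$ with $|x_i|\le\delta$, and write
$b_i=1-x_i^2$ and $m=x_1^2+x_2^2$.

\emph{The first coefficient loses.} Revealing $\theta_2$ cannot raise the minimax risk, so
$C_{11}\ge R(b_1,b_2)$. The function $R$ is symmetric and homogeneous of degree $-2$, whence
$R(b,1)=b^{-2}R(1/b,1)$. By Lemma~\ref{lem:move}(a), $R(b,1)$ is differentiable at $b=1$, and this
relation shows that its derivative is $-R_0$. Hence
\[
C_{11}\ge b_2^{-2}R(b_1/b_2,1)=R_0\{1+m+o(m)\}.
\]

\emph{The second coefficient gains at most $O(m)$.} Put $w=x_1/b_1-x_2/b_2$, so that $w^2=O(m)$. The
residual space is spanned by $\eps_1/b_1-\eps_2/b_2-w\eps_3$, and $C_{22}$ is the expected conditional
variance of $\eps_3$ given this variable. Replacing $\eps_i/b_i$ by $\eps_i$ changes the joint law by
$O(m)$ in total variation, since $k$ has compact support and bounded variation. As $\eps_3$ is bounded,
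\[
C_{22}=\sigma_0^2-\E\,t(z)^2+O(m),\qquad z=\eps_1-\eps_2-w\eps_3,\quad t(z)=\E(\eps_3-\E\eps_3\mid z).
\]
Let $P$ be the law of $(\eps_3,z)$, and let $P_0$ be the product law obtained at $w=0$. Their Hellinger
distance $\alpha=\|\sqrt{dP}-\sqrt{dP_0}\|_2$ satisfies $\alpha^2\le w^2\,\E\eps_3^2\,I(q)/4=O(m)$. If
$c_1$ bounds $|\eps_3-\E\eps_3|$, and hence $|t|$, then
\[
\|t\|_{L^2(P)}^2=\int t\,(\eps_3-\E\eps_3)\,d(P-P_0)\le c_1\alpha\big(\|t\|_{L^2(P)}+\|t\|_{L^2(P_0)}\big)
\le c_1\alpha\big(2\|t\|_{L^2(P)}+c_1\alpha\big).
\]
So $\E\,t(z)^2=O(\alpha^2)$. Thus $C_{22}\ge\sigma_0^2-c_2m$, with $c_2>0$ depending only on $k$.

\emph{Choice of constants.} Fix $0<\lambda<\min\{\frac12,R_0/(2c_2)\}$. For small $\delta$, every design
$(x_1,x_2,1)$ with $m>0$ is then strictly worse than $(0,0,1)$. A design with one run in the interval
has $C_{11}\ge\sigma_0^2>R_0+\lambda\sigma_0^2$. A design with none is singular. A design with three has
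$C_{22}\ge1/(27V^2\delta^2)$ by Lemma~\ref{lem:shift}, so it too is worse for small $\delta$. \qed

\section{Proof of Proposition~\ref{prop:limit}}
\label{app:limit}

For uniform errors the posterior is uniform on the set of parameters consistent with the data. Centred
at $\theta$ and scaled by $N$, this set is
\[
K_N=\{v:\ N(\eps_i-\tfrac12)\le f(x_i)^\top v\le N(\eps_i+\tfrac12)\text{ for all }i\},
\]
and $N^2C(\bx_N)=\E\,\Sigma(K_N)$. Thus $K_N$ is the cell of the origin for the point process
$\Pi_N=\{(x_i,N(\eps_i\pm\frac12))\}$. Let $\xi_N$ be the empirical measure of the design, and suppose
that $\xi_N\to\xi$ with $\xi$ non-singular. For $N>2T$, each run independently puts one point in
$\X\times[-T,T]$ with probability $2T/N$, at a uniform level, and otherwise none. Hence $\Pi_N$ converges
in distribution to $\Pi$.

Choose support points $z_1,\dots,z_p$ of $\xi$ with independent regressors. Choose open neighbourhoods
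$O_j$ on which $|f-f(z_j)|\le\eta$. Let $\tau_j^+$ and $\tau_j^-$ be the smallest moduli of a positive and
of a negative level among the points of $\Pi_N$ over $O_j$. Every $v\in K_N$ satisfies
\[
|f(z_j)^\top v|\le\tau_j^++\tau_j^-+\eta|v|,\qquad j=1,\dots,p .
\]
For small $\eta$ this gives $\diam K_N\le c\sum_j(\tau_j^++\tau_j^-)$. We have
$\Pr(\tau_j^\pm>t)\le\exp\{-\xi_N(O_j)t\}$ and $\liminf\xi_N(O_j)>0$. So the diameters have exponential
tails, uniformly for large $N$. The same bound holds for $K$.

By Skorokhod's representation we may assume that the finitely many hyperplanes meeting a fixed ball
converge almost surely. Then $K_N\to K$ in the Hausdorff metric. Since $K$ has non-empty interior,
$\Sigma(K_N)\to\Sigma(K)$, and the tail bound gives convergence of the means. The same argument for
Poisson processes shows that $\Gamma$ is continuous at non-singular measures.

By \eqref{eq:coercive} with $V=2$, we have $N^2C(\bx_N)\succeq M(\xi_N)^{-1}/12$. Every design measure is
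a limit of empirical measures, so $\Gamma\succeq M^{-1}/12$ as well. Hence the criteria diverge at
singular measures. The remaining claims follow from the weak compactness of the set of design measures.
\qed

\section{Proof of Theorem~\ref{thm:cost}(c)}
\label{app:highdim}

Let $u\sim\xi_p$. In both cases $\E uu^\top=I_p$ and $\E(u^\top a)^4\le3|a|^4$. Moreover $u^\top a$ is
asymptotically $N(0,\alpha^2)$ whenever $|a|\to\alpha$ and $\sum_ja_j^4\to0$. By symmetry,
$\Gamma(\xi_p)$ is a multiple of $I_p$. Take $L=I_p$, and for a convex body put
\[
\sigma=(\tr\Sigma)^{1/2},\qquad\rho=\tr(\Sigma^2)/\sigma^4\in[1/p,1].
\]
Then $\tr\Gamma^{-1}=p^2/\E\sigma^2$, where $\sigma=\sigma(K)$. Part (a) gives
$\E\sigma^2\ge3p^2/\pi^2$.

\emph{Step 1 (no direction dominates the cell).} We have $\Sigma u=\int P^+P^-(\cen K^+-\cen K^-)\,dt$.
Also, $\int P^+P^-dt$ is half the mean absolute difference of two copies of $u^\top v$, so it is at most
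$(u^\top\Sigma u)^{1/2}$. Put $X=|\Sigma u|^2$ and $Y=u^\top\Sigma u$. The Cauchy--Schwarz inequality
gives $\Delta(K,u)\ge X/\sqrt Y$.

Average over $u$ with $K$ fixed. The fourth-moment bound gives $\E_uXY\le3\,\E_uX\,\E_uY$, and H\"older's
inequality gives
\[
\E_u\frac{X}{\sqrt Y}\ge\frac{(\E_uX)^{3/2}}{(\E_uXY)^{1/2}}\ge\frac{\tr(\Sigma^2)}{\sqrt3\,\sigma}
=\frac{\rho\sigma^3}{\sqrt3}.
\]
The identity in Lemma~\ref{lem:sens} now yields $\E\rho\sigma^3\le4\,\E\sigma^2$. Splitting at
$\sigma=\sqrt p$, we obtain
\begin{equation}
\label{eq:flat}
\E\rho\sigma^2\le p+4p^{-1/2}\,\E\sigma^2=o(\E\sigma^2).
\end{equation}

\emph{Step 2 (the weighted identity).} Take $G=\sigma$ in Lemma~\ref{lem:balance}, take the trace and use
\eqref{eq:uniform}. This gives
\begin{equation}
\label{eq:theta}
p\,\E\sigma=\E\{\sigma^2\Theta(K)\},\qquad
\Theta(K)=\frac1{\sigma(K)^2}\,\E_{u,z}\sum_\pm\sigma(K^\pm)\,|u^\top\cen K^\pm-t| .
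\end{equation}
Here $z$ is uniform on $K$ and independent of $u$, $t=u^\top z$, and $K^\pm=K^\pm(u,t)$.

\emph{Step 3 (normal marginals).} We claim that $\liminf\Theta\ge\kappa$ along every sequence of convex
bodies with $\rho\to0$. Normalise so that $\cen K=0$ and $\sigma=1$. Let $v,v'$ be independent and
uniform on $K$. Lee and Vempala \cite[Theorem~12]{leevempala} prove that the reciprocal Cheeger constant
of a log-concave law is at most a universal multiple of $\{\tr(\Sigma^2)\}^{1/4}$. By Cheeger's
inequality, every $1$-Lipschitz function then has variance at most $c\{\tr(\Sigma^2)\}^{1/2}$. So
$\Var|v|\to0$, and $|v|^2\to1$ in $L^1$. Also $\E(v^\top v')^2=\rho$. The equivalence of moments for
log-concave laws gives $\E\sum_jv_j^4\le c\sum_j\Sigma_{jj}^2\le c\rho$.

It follows that $(u^\top v,u^\top v')$ converges to a pair of independent standard normal variables. As
in \cite{diaconis}, the first two moments then show that the conditional distribution function of
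$u^\top v$ given $u$ converges in probability to $\Phi$. The conditional second moment $u^\top\Sigma u$
has mean one, so the conditional truncated means converge as well. Since $t$ is asymptotically standard
normal, in probability
\[
|u^\top\cen K^+-t|=\frac{\varphi(t)}{1-\Phi(t)}-t+o(1),\qquad
|u^\top\cen K^--t|=\frac{\varphi(t)}{\Phi(t)}+t+o(1).
\]
Next, $\sigma(K^\pm)^2=\E(|v|^2\mid K^\pm)-|\cen K^\pm|^2$. The first term differs from one by at most
$\E\big||v|^2-1\big|/P^\pm$. The second is at most $\lambda_{\max}(\Sigma)/P^\pm\le\sqrt\rho/P^\pm$. Each
$P^\pm$ is uniform on $(0,1)$, so $\sigma(K^\pm)\to1$ in probability. Fatou's lemma gives
\[
\liminf\Theta\ge\int\Big(\frac{\varphi}{1-\Phi}+\frac{\varphi}{\Phi}\Big)\varphi=\kappa .
\]

\emph{Step 4 (conclusion).} By Step~3, for each $\eta\in(0,\kappa)$ there is $\rho_0>0$ such that
$\Theta\ge\kappa-\eta$ whenever $\rho\le\rho_0$, in any dimension. By \eqref{eq:flat},
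$\E(\sigma^2\one\{\rho>\rho_0\})=o(\E\sigma^2)$. Since $\Theta\ge0$, \eqref{eq:theta} gives
\[
p\,(\E\sigma^2)^{1/2}\ge p\,\E\sigma\ge\{\kappa-\eta-o(1)\}\,\E\sigma^2 .
\]
Hence $\liminf p^2/\E\sigma^2\ge\kappa^2$. \qed

\end{document}
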